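# Learning counterfactual values: A small regret allowance turns an exponential problem into a polynomial one

Claude

*Autonomous unpublished manuscript*

> **Teaser:** On random ranges, the regret that a value network is allowed determines how large it must be.

**Search in imperfect information games relies on a learned map from the players' ranges to counterfactual values. Schmid et al. judge such a map by its distance $\xi$ from the values of some strategy profile and by the regret $\epsilon$ of that profile. They suggest that allowing $\epsilon>0$ may make it easier to learn. We determine how much easier. For ranges with independent weights in $[1/2,1]$ on $m$ information states, and $\epsilon\le\xi$, it suffices to solve $m^{O(\epsilon^{-1}\log(1/\xi))}$ examples, whatever the depth or size of the game. The exponent is optimal in both parameters, for every architecture. At $\epsilon=0$, the value function can require $2^{\Omega(m)}$ bits even for constant $\xi$. Our learner is linear regression with perturbed inputs. On every distribution of fixed-precision ranges, it competes with the smallest architecture that serves all games, up to a polynomial loss in accuracy.**

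## Introduction

A game-playing program must stop searching somewhere and estimate the rest. In Shannon's design for chess the estimate was a hand-written formula (*1*), and in AlphaZero it was a learned network (*2*). Both assign one number to a position. With hidden information, the estimate depends on the probabilities of all the private states, and it consists of one number for each of them (*3*). DeepStack (*4*), ReBeL (*5*) and Student of Games (*6*) all learn a function of this kind.

It is not obvious that this should be possible. In hold'em the input has more than a thousand coordinates per player, and equilibrium values jump when those coordinates change slightly. DeepStack's analysis nevertheless measures the network against exact equilibrium values.

The supplement to Student of Games introduces a more tolerant standard: the network should be within $\xi$ of the values of a profile with regret $\epsilon$. Its authors show on matching pennies that this removes a discontinuity, and suggest that it may give a better learning target. In their soundness bounds, the two parameters appear only through the sum $\epsilon+\xi$.

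In this paper, we ask how large a value function of quality $(\epsilon,\xi)$ must be, and how many subgames must be solved to train one. The two parameters turn out to have very different prices. On independent ranges, the size is a power of the number of information states, with an exponent that is linear in $1/\epsilon$ and only logarithmic in $1/\xi$.

### Background and Terminology

#### Subgames and Counterfactual Values

A subgame is a finite two-player zero-sum game with perfect recall and payoffs in $[-1,1]$, rooted at a public state. We call the information states at its root *hands*. The players' hands form disjoint sets $S_1$ and $S_2$, with union $S$ and $m=|S|$.

Let $C(s,t)\ge0$ be the chance weight of the pair $(s,t)\in S_1\times S_2$. Write $c(s)$ for the row or column sum of $C$ at hand $s$. Unless stated otherwise, the entries of $C$ sum to at most 1, so $\Gamma:=\sum_{s\in S}c(s)\le2$.

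A *range* $r\in[0,1]^S$ lists each player's own probability of reaching each hand. Let $U^\pi(s,t)$ be player 1's expected payoff under profile $\pi$, given the two hands. The counterfactual values are

$$v^{r,\pi}(s)=\sum_t C(s,t)r(t)U^\pi(s,t),\qquad v^{r,\pi}(t)=-\sum_s C(s,t)r(s)U^\pi(s,t).$$

The best-response value $BV^{r,\pi}(s)$ is the maximum of $v^{r,\pi}(s)$ over the strategy of the player who holds $s$. The joint belief is $\mu_r(s,t)=r(s)C(s,t)r(t)$, and it satisfies

$$\|\mu_r-\mu_{r'}\|_1\le\sum_{s\in S}c(s)\,|r(s)-r'(s)|.\tag{1}$$

#### Quality of a Value Function

A value function $f$ maps ranges to $\mathbb R^S$. It has *quality $(\epsilon,\xi)$ on a distribution $\mathcal D$* if there are profiles $\pi_r$ such that

$$\mathbb E_{r\sim\mathcal D}\|BV^{r,\pi_r}-v^{r,\pi_r}\|_1\le\epsilon,\qquad \mathbb E_{r\sim\mathcal D}\|f(r)-v^{r,\pi_r}\|_1\le\xi.$$

The first quantity is the regret and the second is the value error. Quality *at* a range means quality on the point mass there. *Belief-weighted* quality is defined in the same way, with coordinate $s$ multiplied by $r(s)$ in both norms.

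This is the measure of (*6*), averaged over ranges, with two adjustments. We add the two players' errors instead of taking the larger, which changes them by at most a factor of two. We also let the profile depend on the range, since no single profile is good for all ranges in general. DeepStack's measure corresponds to $\epsilon=0$.

### Related Work

The soundness theorems of (*4*, *6*) take the accuracy of the value function as given. The convergence arguments for training in (*5*, *6*) use an idealized table that memorizes answers. Kovařík et al. (*7*) classify optimal value functions, show that they need not be unique, and find experimentally that networks trained on random situations generalize. Methods based on convexity and Lipschitz continuity (*8*, *9*) have guarantees that rest on covering the belief space, at a cost exponential in its dimension. We know of no earlier bound on size or training data that is polynomial in $m$ and holds for every subgame, and of no earlier separation between the two quality measures in these resources.

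Our upper bound uses the low-degree method of Linial, Mansour and Nisan (*11*). The closest technique is that of Feldman, Kothari and Vondrák (*12*), who approximate self-bounding functions by smoothing and then truncating. Their argument needs the smoothed function to be close to the original. For counterfactual values it can be far away, and we show that it is a good value function anyway. Training with input noise is itself classical (*13*).

Our lower bounds combine the quadratic scoring rule (*14*), Gaussian sign rounding as used for Grothendieck-type inequalities (*15*), and the selection bound of Russo and Zou (*16*). Our smoothness result adapts the Yosida approximation of a monotone operator (*17*). Unlike regularization of play throughout the game (*10*), it changes only the range at the root.

## Results

We first describe the learner and the results informally. The precise statements are in Materials and Methods.

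### Smoothed Regression: Algorithm Summary

To make a training example, draw a range, perturb it slightly, and solve the subgame at the perturbed range. Use the resulting values as the label of the original range. Then fit a linear model on fixed features. For independent weights, the perturbation redraws a small fraction of the weights, and each feature depends on a few weights only.

An average of solutions at nearby ranges is nearly a solution, however much those solutions disagree. The averaging also suppresses high-order dependence on the range. The solver may therefore choose among equilibria arbitrarily.

### Theoretical Results

Theorems 1, 2 and 4 give the following sizes, in the worst case over subgames. Here $\xi$ is a small constant and $m$ is large.

| Ranges | Regret allowed | Bits needed |
|---|---|---|
| Independent two-level weights | none | $2^{\Theta(m)}$ |
| Independent two-level weights | constant $\epsilon\in(0,\xi]$ | $m^{\Theta(\epsilon^{-1}\log(1/\xi))}$ |
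| Every range | small constant | $2^{\Omega(m)}$ |

The upper bound in the second row holds for all independent weights in $[1/2,1]$, and it also bounds the training data. For the range generator that DeepStack used, we obtain a quasi-polynomial bound for belief-weighted quality.

Theorem 3 drops independence. Take any distribution of fixed-precision ranges, and suppose that some architecture with $K$ bits can represent a good value function for every subgame. Then smoothed regression learns one, of somewhat lower accuracy, from about $K/m$ examples.

Theorem 4 shows that continuity alone does not explain these gains. Every subgame has a good value function with Lipschitz constant $O(1/\epsilon)$, independent of $m$. Being accurate at every range still takes exponentially many bits.

## Discussion

The relaxation in Student of Games changes the complexity of the learning problem. One consequence concerns validation loss. By Theorem 2, there are subgames in which a polynomial-size model built from exact labels stays a constant distance from those labels, while its regret and value error are below any chosen constant. A large error against a solver's output therefore does not show that a value network is poor.

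There are several limitations. First, the ranges queried during search are not independent. Theorem 3 applies to any fixed query distribution at fixed precision, but it does not say that the required size is small. It also does not treat the feedback from the network to its own queries. Second, the bounds are worst-case over games and the exponents are large, so they do not predict practical network sizes. The features in Theorem 3 are shown to exist, with no efficient construction. Finally, the matching lower bound uses two-level weights. The exact exponent for a particular continuous distribution remains open.

## Materials and Methods

### Smoothed Regression

A *solver of accuracy $\epsilon_0$* returns, at any range, values whose regret and value error sum to at most $\epsilon_0$ for some profile. It may be randomized, independently across calls.

Let $P$ be a Markov kernel from ranges to ranges, and write $(Py)(r)=\mathbb E[y(r')\mid r]$. Let $F_1,\dots,F_N$ be orthonormal in $L^2(\mathcal D)$. We call these an *$(\eta,\tau,N)$-smoothing* of $\mathcal D$ if two conditions hold:

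1. $\mathbb E\|\mu_r-\mu_{r'}\|_1\le\eta$ when $r\sim\mathcal D$ and $r'\sim P(r,\cdot)$.
2. For every function $y$ with $|y|\le1$, the $L^2(\mathcal D)$ distance from $Py$ to the span of the features is at most $\tau$.

The learner draws $M$ independent pairs $(r^j,r'^j)$ and calls the solver at each $r'^j$. It clips coordinate $s$ of the answer to $[-c(s),c(s)]$ and multiplies it by $r'^j(s)$, obtaining a label $Y^j$. It outputs

$$\hat Y(r)=\sum_{l=1}^N\Big(\frac1M\sum_{j=1}^M F_l(r^j)Y^j\Big)F_l(r),\qquad f(r)_s=\frac{\hat Y(r)_s}{r(s)},$$

with $f(r)_s=0$ when $r(s)=0$.

### Performance Guarantees for Independent Ranges

**Theorem 1.** *Let the weights $r(s)$ be independent, with any known distributions on $[1/2,1]$, and let $0<\epsilon\le\xi\le1/2$. There are a kernel and features, not depending on the subgame, with the following property. For every subgame, smoothed regression with a solver of accuracy $\epsilon/16$ attains quality $(\epsilon,\xi)$ with probability at least $0.9$. The numbers of features and examples are $m^{O(\epsilon^{-1}\log(1/\xi))}$.*

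DeepStack generates each player's range by recursively halving a sorted list of hands and dividing the probability uniformly at random between the halves (*4*). For this generator each player's range sums to 1, and we require only $C(s,t)\le1$.

**Corollary 1.** *Let $0<\delta\le1/2$. With probability at least $0.9$, one can learn:*

*(a) quality $(\delta,\delta)$ for independent weights in $[0,1]$, from $m^{O(\delta^{-2}\log(1/\delta))}$ examples solved to accuracy $\Theta(\delta^2)$;*

*(b) belief-weighted quality $(\delta,\delta)$ for DeepStack's generator, from $\exp(O(\delta^{-1}\log^3(m/\delta)))$ examples solved to accuracy $\Theta(\delta)$.*

### The Size of a Value Function

Let $\mathcal C_n$ be the class of subgames with $m=n+2$ hands of the following form. Hands $1,\dots,n$ are divided between the players in any way and have $c(i)\le2/n$. Each player also has one hand whose range weight is fixed at 1.

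Fix a finite set $\Lambda\subset[1/2,1]$ of at least two levels. We identify $z\in\Lambda^n$ with the range that gives weight $z_i$ to hand $i$.

For a distribution $\mathcal D$ on $\Lambda^n$, let $\mathrm{Bits}(\mathcal D,\epsilon,\xi)$ be the least integer $K\ge1$ with the following property: some family of at most $2^K$ value functions contains, for each subgame in $\mathcal C_n$, a member of quality $(\epsilon,\xi)$ on $\mathcal D$. Any architecture with $K$ bits of parameters defines a family of this size. So does any deterministic learner that reads $K$ bits of training data.

**Theorem 2.** *There is a constant $\xi_0>0$ such that the following holds. Let $\mathcal D$ be uniform on $\{1/2,1\}^n$ with $n\ge96$. Let $2^{-n}\le\xi\le\xi_0$ and $0\le\epsilon\le\xi$. Then*

$$\ln\mathrm{Bits}(\mathcal D,\epsilon,\xi)=\Theta\Big(d\ln\frac{en}{d}\Big),\qquad d=\min\Big\{n,\ \frac{\ln(1/\xi)}{\epsilon}\Big\},$$

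*with absolute implied constants. Moreover, $\mathrm{Bits}(\mathcal D,0,\xi_0)\ge2^{n/8}$.*

### Arbitrary Range Distributions

**Theorem 3.** *For each $\Lambda$ there is $\xi_\Lambda>0$ such that the following holds. Let $\mathcal D$ be any distribution on $\Lambda^n$. Let $0<\xi\le\xi_\Lambda$, $0\le\epsilon\le\xi$ and $K=\mathrm{Bits}(\mathcal D,\epsilon,\xi)$. There are a kernel and at most $K/(n\xi^{4/3})$ features with the following property. For every subgame in $\mathcal C_n$, smoothed regression on $\lceil K/(n\xi^2)\rceil$ examples, solved to accuracy $\epsilon$, attains quality $(O(\epsilon),O(\xi^{1/3}))$ with probability at least $0.9$. The implied constants depend only on $\Lambda$.*

### Accuracy at Every Range

When all $c(s)$ are positive, let $\|x\|_c^2=\sum_sc(s)x(s)^2$ and $\|y\|_*^2=\sum_sy(s)^2/c(s)$. Note that $\|y\|_1\le\sqrt2\|y\|_*$.

**Theorem 4.** *(a) Let $0<\epsilon\le1/8$. Every subgame with all $c(s)>0$ has a value function of quality $(\epsilon,\epsilon)$ at every range that satisfies*

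$$\|f(r)-f(r')\|_*\le\frac{16}{\epsilon}\|r-r'\|_c.$$

*In some subgames the Lipschitz constant cannot be less than $1/(16\epsilon)$.*

*(b) Attaining quality $(10^{-3},10^{-3})$ at every range in $\{1/2,1\}^n$, for every subgame in $\mathcal C_n$, requires $2^{\Omega(n)}$ bits.*

# Supplementary Text

## Proofs of Theorems

We first analyze smoothed regression. We then construct subgames whose values encode an arbitrary function of the range, and use them for Theorems 2 and 3. Theorem 4 comes last.

### Averaging Solutions

Let $V(r,\pi)$ and $B(r,\pi)$ be the vectors $v^{r,\pi}$ and $BV^{r,\pi}$ with coordinate $s$ multiplied by $r(s)$. For $s\in S_1$,

$$B(r,\pi)_s=\max_{\pi_1'}\sum_t\mu_r(s,t)\,U^{\pi_1',\pi_2}(s,t),$$

and symmetrically for $S_2$. We use three facts.

(i) $V\le B$ coordinatewise, and the coordinates of $V$ sum to zero. Hence $\|W-V\|_1=\sum_sW_s$ for any $W\ge V$.

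(ii) $\|B(r,\pi)-B(r',\pi)\|_1\le2\|\mu_r-\mu_{r'}\|_1$, because $|U|\le1$.

(iii) If $\bar\pi$ averages each player's sequence-form strategy over a random profile $\pi'$, then $B(r,\bar\pi)\le\mathbb E\,B(r,\pi')$. This holds because each coordinate is a maximum of linear functions of the opponent's sequence-form strategy.

**Lemma 1.** *Run smoothed regression with an $(\eta,\tau,N)$-smoothing, $M$ examples and a solver of accuracy $\epsilon_0$. Put $\bar\epsilon=\epsilon_0+2\eta$. The output has belief-weighted quality $(\bar\epsilon,\,2\bar\epsilon+R)$, where $R\ge0$ depends on the sample and*

$$\mathbb ER\le\Gamma\big(\tau+\sqrt{N/M}\big).$$

*Proof.* Consider one example $(r,r',Y)$, and let $\pi'$ be the profile that witnesses the solver's accuracy at $r'$. Weights are at most 1 and clipping cannot increase the value error, so

$$\|B(r',\pi')-V(r',\pi')\|_1+\|Y-V(r',\pi')\|_1\le\epsilon_0.\tag{2}$$

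Let $\pi_r$ be the average of $\pi'$ given $r$. Put $W(r)=\mathbb E[B(r,\pi')\mid r]$ and $\bar Y(r)=\mathbb E[Y\mid r]$. By (i) and (iii),

$$V(r,\pi_r)\le B(r,\pi_r)\le W(r).$$

By (i), (ii) and (2),

$$\mathbb E\|W(r)-V(r,\pi_r)\|_1=\mathbb E\sum_sB(r,\pi')_s\le\mathbb E\sum_sB(r',\pi')_s+2\eta\le\bar\epsilon.$$

This bounds the belief-weighted regret of $\pi_r$. Also by (ii) and (2),

$$\mathbb E\|\bar Y(r)-W(r)\|_1\le\mathbb E\|Y-B(r,\pi')\|_1\le\bar\epsilon.$$

Therefore $\mathbb E\|\bar Y(r)-V(r,\pi_r)\|_1\le2\bar\epsilon$.

It remains to bound $R=\mathbb E_r\|\hat Y(r)-\bar Y(r)\|_1$. We have $\bar Y_s=Py_s$ for $y_s(r')=\mathbb E[Y_s\mid r']$, and $|y_s|\le c(s)$. So $\bar Y_s$ is within $c(s)\tau$ of its projection on the features. Each empirical coefficient is an unbiased estimate of a coefficient of that projection, with variance at most $c(s)^2/M$. Thus

$$\mathbb E\|\hat Y_s-\bar Y_s\|^2_{L^2(\mathcal D)}\le c(s)^2(\tau^2+N/M).$$

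Take square roots and sum over $s$. Coordinates with $r(s)=0$ contribute no belief-weighted error. ∎

### Ranges Generated from Independent Seeds

Suppose $r$ is drawn from a distribution that depends on a uniform seed $\zeta\in\{1,\dots,k\}^n$. The *$\theta$-resampling kernel* has three steps. It draws $\zeta$ from its conditional law given $r$. It redraws each coordinate independently with probability $\theta$, giving $\zeta'$. It then draws a new range $r'$ from $\zeta'$.

**Lemma 2.** *For any integer $d\ge1$, this kernel satisfies the second smoothing condition with $\tau=e^{-\theta d}$ and*

$$N\le\sum_{j\le d}\binom nj(k-1)^j\le n^de^k.$$

*If $d\ge n$, one can take $\tau=0$.*

*Proof.* Take an orthonormal basis of functions on $\{1,\dots,k\}$ that includes the constant 1, and form the product basis. Write $|\chi|$ for the number of nonconstant factors of a basis function $\chi$. Then $\mathbb E[\chi(\zeta')\mid\zeta]=(1-\theta)^{|\chi|}\chi(\zeta)$.

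For $|y|\le1$, expand $\mathbb E[y(r')\mid\zeta']=\sum_\chi a_\chi\chi(\zeta')$, where $\sum_\chi a_\chi^2\le1$. Then

$$Py(r)=\mathbb E\Big[\sum_\chi(1-\theta)^{|\chi|}a_\chi\chi(\zeta)\ \Big|\ r\Big].$$

The terms with $|\chi|>d$ have total $L^2$ norm at most $e^{-\theta d}$, and conditioning on $r$ cannot increase it. As features, take an orthonormal basis for the span of the functions $\mathbb E[\chi(\zeta)\mid r]$ with $|\chi|\le d$. ∎

*Proof of Theorem 1.* Write $r(s)=Q_s(u_s)$, where $Q_s$ is the quantile function and the $u_s$ are independent and uniform on $[0,1]$. Let $\zeta_s$ record which of $k$ equal intervals contains $u_s$, and set $\theta=1/k$.

Since $Q_s$ is monotone with values in $[0,1]$, redrawing $u_s$ within its interval changes $r(s)$ by at most $1/k$ on average. Hence $\mathbb E|r(s)-r'(s)|\le2/k$, and (1) gives $\eta\le4/k$.

Choose

$$k=\lceil128/\epsilon\rceil,\qquad d=\lceil k\ln(160/\xi)\rceil,\qquad M=\lceil N(160/\xi)^2\rceil.$$

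Lemmas 1 and 2 give $\bar\epsilon\le\epsilon/8$ and $\mathbb ER\le\xi/40$. By Markov's inequality, $R\le\xi/4$ with probability at least $0.9$. The belief-weighted quality is then $(\epsilon/8,\xi/2)$.

All weights are at least $1/2$, so removing them at most doubles both errors. Finally, $N\le m^de^k$ gives the stated bounds on $N$ and $M$. ∎

*Proof of Corollary 1.* (a) The preceding proof used the lower bound on the weights only in its last paragraph. Put $\nu=\delta/8$, and apply the rest of it to the ranges $\tilde r=\nu+(1-\nu)r$ to get belief-weighted quality $(\delta\nu/2,\delta\nu/2)$. Since $\tilde r\ge\nu$, the unweighted quality is $(\delta/2,\delta/2)$. Answer a query $r$ with the value at $\tilde r$. For a fixed profile, this shift moves each of $v$ and $BV$ by at most $2\nu$ in $\ell_1$, so the quality is $(\delta,\delta)$.

(b) Use one seed for each of the fewer than $m$ splits, recording which of $k$ equal intervals contains the split fraction. Set $\theta=1/k$. A hand is sampled by descending through at most $\lceil\log_2m\rceil$ splits. Couple the descents under $r$ and $r'$ maximally. At each split they separate with probability equal to the difference of the two fractions. That difference has mean at most $2/k$ and is independent of the splits above it. Summing over both players,

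$$\eta\le\mathbb E\|r-r'\|_1\le8\lceil\log_2m\rceil/k.$$

Here $\Gamma\le m^2$. Apply Lemmas 1 and 2 and Markov's inequality with $k=O(\delta^{-1}\log m)$, $d=O(k\log(m/\delta))$ and $M=O(Nm^4/\delta^2)$. ∎

### Encoding a Function in a Subgame

Let $\omega$ be the smallest gap between levels of $\Lambda$, and put $\kappa=16/\omega^2$. Write $\Delta(z,h)$ for the fraction of coordinates in which $z$ and $h$ differ.

Given any $\sigma:\Lambda^n\to\{\pm1\}^n$, define a subgame $G_\sigma\in\mathcal C_n$ as follows. Player 1 holds hands $1,\dots,n$, each of chance weight $1/(2n)$, and a fixed hand $0$ of chance weight $1/2$. Player 2 holds only a fixed hand. Player 2 announces some $h\in\Lambda^n$, and the game ends. Against hand $i\ge1$ and hand $0$ respectively, player 2 receives

$$\frac12\Big(h_i+\frac\omega4\sigma_i(h)\Big)\qquad\text{and}\qquad-\frac1{2n}\sum_{i=1}^n\Big(\frac{h_i^2}2+\frac\omega4h_i\sigma_i(h)\Big).$$

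For a value function $f$, let $g_i(z)$ be the number $\frac4\omega\big(-4nf(z)_i-z_i\big)$, clipped to $[-1,1]$.

**Lemma 3.** *At range $z$, suppose that announcing a random $h$ has regret $\epsilon_z$, and that $f(z)$ has value error $\xi_z$ for this profile. Then*

$$\mathbb E\Delta(z,h)\le\kappa\epsilon_z,\qquad\frac1n\sum_i|g_i(z)-\mathbb E\sigma_i(h)|\le\kappa\xi_z+4\kappa\epsilon_z.$$

*Proof.* Player 2's counterfactual value for announcing $h$ is

$$\frac1{4n}\sum_i\Big(\frac{z_i^2}2-\frac{(z_i-h_i)^2}2+\frac\omega4\sigma_i(h)(z_i-h_i)\Big).$$

We always have $\omega|z_i-h_i|\le(z_i-h_i)^2$. So $h=z$ is optimal, and

$$\frac1n\mathbb E\sum_i(z_i-h_i)^2\le16\epsilon_z.$$

This gives the first bound, and also $\frac1n\mathbb E\sum_i|z_i-h_i|\le16\epsilon_z/\omega$.

Player 1's value at hand $i$ is $v(i)=-\frac1{4n}\mathbb E[h_i+\frac\omega4\sigma_i(h)]$. Hence

$$|g_i(z)-\mathbb E\sigma_i(h)|\le\frac{16n}\omega|f(z)_i-v(i)|+\frac4\omega\mathbb E|h_i-z_i|.$$

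Averaging over $i$ gives the second bound. ∎

The regret allowance lets the announcement depend on $\sigma$, so a small network might use it to steer toward values that are easy to store. The next two lemmas show that this helps little. Entropies are in nats.

**Lemma 4** (*16*)**.** *Let $(W_u)$ be a finite family with $\mathbb Ee^{xW_u}\le e^{x^2b^2/2}$ for all $u$ and all $x>0$. Let $I$ be a random index of entropy $H$, which may depend on the family. Then $\mathbb EW_I\le b\sqrt{2H}$.*

*Proof.* Let $p$ be the law of $I$. We have $p(I)e^{xW_I}\le\sum_up(u)e^{xW_u}$. Taking logarithms and using Jensen's inequality gives $x\,\mathbb EW_I\le H+x^2b^2/2$. Optimize over $x$. ∎

We also use Gaussian concentration (*18*): if $W$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{x(W-\mathbb EW)}\le e^{x^2b^2/2}$ for all real $x$.

**Lemma 5.** *There is $\xi_\Lambda>0$ such that the following holds. Let $\mathcal D$ be any distribution on $\Lambda^n$. Let $0<\xi\le\xi_\Lambda$, $0\le\epsilon\le\xi$ and $K=\mathrm{Bits}(\mathcal D,\epsilon,\xi)$. Let $\phi$ and $\psi$ map $\Lambda^n$ into a Euclidean space, with*

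$$|\psi(h)|=1\ \text{ for all }h,\qquad\mathbb E_{\mathcal D}|\phi|^2\le1,\qquad\mathbb E_{\mathcal D}\,\phi\phi^\top\preceq\lambda I.$$

*Then there is a kernel $P$ such that, for $z\sim\mathcal D$ and $h\sim P(z,\cdot)$,*

$$\mathbb E\Delta(z,h)\le\kappa\epsilon,\qquad\sqrt{2/\pi}\ \mathbb E\langle\phi(z),\psi(h)\rangle\le\xi^{1/3}+\sqrt{2\lambda K/n}.$$

*Proof.* Draw independent standard Gaussian vectors $J_1,\dots,J_n$, and set

$$\sigma_i(h)=\operatorname{sign}\langle J_i,\psi(h)\rangle,\qquad X_i(z)=\langle J_i,\phi(z)\rangle.$$

As a function of $\sigma$, select a member $f$ of an optimal family that has quality $(\epsilon,\xi)$ for $G_\sigma$, together with its witnessing profiles. Draw $z\sim\mathcal D$ independently of $J$, and draw $h$ from the profile at $z$. Let $P$ be the law of $h$ given $z$ alone. Lemma 3 gives $\mathbb E\Delta\le\kappa\epsilon$. We now bound

$$Z=\mathbb E\,\frac1n\sum_ig_i(z)X_i(z)$$

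from both sides.

For a fixed member of the family, $\frac1n\sum_i\langle J_i,\mathbb E_z[g_i(z)\phi(z)]\rangle$ is a centered Gaussian. Its variance is at most $\lambda/n$, because $|g_i|\le1$ implies $|\mathbb E_z[g_i\phi]|\le\sqrt\lambda$. The selected member has entropy at most $K$, so Lemma 4 gives

$$Z\le\sqrt{2\lambda K/n}.$$

For the other direction, fix $z$ and $h$, and put $\rho=\langle\phi(z),\psi(h)\rangle$. The products $\sigma_i(h)X_i(z)$ are independent over $i$. Each is distributed as

$$\rho|N_1|+\sqrt{|\phi(z)|^2-\rho^2}\,N_2,$$

with $N_1,N_2$ independent standard Gaussians. This expression has mean $\sqrt{2/\pi}\,\rho$ and is $|\phi(z)|$-Lipschitz. Conditionally on $z$, apply Lemma 4 with index $h$ and $b=|\phi(z)|/\sqrt n$ to the shortfall of the average below its mean. Averaging over $z$ by Cauchy–Schwarz gives

$$\mathbb E\,\frac1n\sum_i\sigma_i(h)X_i(z)\ge\sqrt{2/\pi}\ \mathbb E\langle\phi(z),\psi(h)\rangle-\sqrt{2H(h\mid z)/n}.$$

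Assume $\kappa\xi\le1/2$, and let $H_2$ be the binary entropy. Fano's inequality in each coordinate, followed by concavity, gives

$$H(h\mid z)/n\le H_2(\kappa\xi)+\kappa\xi\ln|\Lambda|.$$

On the left side of the previous inequality, we may replace $\sigma_i(h)$ by its conditional mean $\bar\sigma_i$ given $(J,z)$. By Lemma 3 and $|g_i-\bar\sigma_i|\le2$,

$$\mathbb E\,\frac1n\sum_i(g_i-\bar\sigma_i)^2\le10\kappa\xi.$$

Since $\mathbb EX_i(z)^2\le1$, replacing $\bar\sigma_i$ by $g_i$ changes the left side by at most $\sqrt{10\kappa\xi}$ and turns it into $Z$. The two losses total $O_\Lambda\big(\sqrt{\xi\ln(1/\xi)}\big)$, which is at most $\xi^{1/3}$ when $\xi_\Lambda$ is small enough. ∎

### The Optimal Size for Independent Ranges

*Proof of Theorem 2.* For the upper bound, use the weights themselves as seeds, with $k=2$ and $\theta=\epsilon/32$. By (1), $\eta\le\theta$. Identify the two levels with $\pm1$, and take as features the monomials $z^A=\prod_{i\in A}z_i$ of degree at most

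$$d'=\min\{n,\lceil32\epsilon^{-1}\ln(16/\xi)\rceil\}.$$

There are $N\le(en/d')^{d'}$ of them. Use an exact solver and the exact regression coefficients, so that the proof of Lemma 1 gives $R\le\xi/8$. Round each of the $mN$ coefficients, which lie in $[-1,1]$, to a multiple of $\xi/(8mN)$. This adds at most $\xi/8$ to the error. After removing the weights, the quality is $(\epsilon,\xi)$.

The description has $O(mN\log(mN/\xi))$ bits. Since $d'=O(d)$ and $\xi\ge2^{-n}$, its logarithm is $O(d\ln(en/d))$.

For the lower bound, note that $\kappa=64$, and put

$$D=\min\Big\{\frac n4,\ \frac{\ln(1/\xi)}{1024\,\epsilon}\Big\},\qquad\beta=\frac Dn,\qquad\gamma=e^{-256\epsilon D}.$$

Then $\gamma\ge\xi^{1/4}$. When $\xi_0$ is small, we also have $D\ge24$, $\gamma\ge e^{-D/16}$ and $\xi^{1/3}\le\gamma/4$.

For $A\subseteq\{1,\dots,n\}$, let $w_A=\beta^{|A|}(1-\beta)^{n-|A|}$. Define $\psi(h)=(\sqrt{w_A}\,h^A)_A$. Let $\phi$ be the same map with the coordinates $|A|<D/2$ set to zero. The hypotheses of Lemma 5 hold with $\lambda=\beta^{D/2}$, because the monomials are orthonormal.

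The discarded coordinates have total weight at most $e^{-D/8}$, by the Chernoff bound for a binomial with mean $D$. Hence

$$\langle\phi(z),\psi(h)\rangle\ge(1-2\beta)^{n\Delta(z,h)}-e^{-D/8}.$$

For the kernel of Lemma 5, Jensen's inequality and $1-2\beta\ge e^{-4\beta}$ show that the first term has mean at least $\gamma$. The subtracted term is at most $\gamma e^{-D/16}\le\gamma/4$. Lemma 5 therefore gives

$$\sqrt{2\beta^{D/2}K/n}\ \ge\ \sqrt{2/\pi}\cdot\frac{3\gamma}4-\frac\gamma4\ \ge\ \frac\gamma3.$$

Since $\gamma^2\ge e^{-D/8}\ge(n/D)^{-D/4}$,

$$K\ge\frac{n\gamma^2}{18}\Big(\frac nD\Big)^{D/2}\ge\Big(\frac nD\Big)^{D/4}.$$

We have $d/1024\le D\le\min\{d,n/4\}$, so $\ln K=\Omega(d\ln(en/d))$. This argument did not use $\xi\ge2^{-n}$. At $\epsilon=0$ it has $D=n/4$ and gives $K\ge2^{n/8}$. ∎

### From Any Architecture to Linear Features

*Proof of Theorem 3.* Put $\lambda=n\xi^{2/3}/(2K)$ and $\tau=3\xi^{1/3}$. With this $\lambda$, Lemma 5 gives $\mathbb E\langle\phi(z),\psi(h)\rangle\le\tau$. Norms and inner products of functions below are in $L^2(\mathcal D)$.

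Consider an auxiliary zero-sum game. The minimizer chooses a kernel $P$ with $\mathbb E\Delta\le\kappa\epsilon$ and an orthogonal projection $\Pi$ of rank at most $1/\lambda$. The maximizer chooses a function $q$ with $\|q\|\le1$ and a function $y:\Lambda^n\to\{\pm1\}$. The payoff is

$$\langle q,(I-\Pi)Py\rangle.$$

It is bilinear in $(I-\Pi)P$ and $q\otimes y$, which range over compact subsets of finite-dimensional spaces. So the minimax theorem holds with finitely supported mixed strategies.

Suppose the maximizer plays $(q_j,y_j)$ with probability $\alpha_j$. The operator $\Sigma=\sum_j\alpha_j\,q_j\otimes q_j$ has trace at most 1. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\lambda$, so that $\Pi$ has rank at most $1/\lambda$. Define

$$\phi_j=\sqrt{\alpha_j}\,(I-\Pi)q_j,\qquad\psi_j=\sqrt{\alpha_j}\,y_j.$$

Then $|\psi|=1$ and $\mathbb E|\phi|^2\le1$. The Gram matrix $\mathbb E\phi\phi^\top$ has the same nonzero eigenvalues as $(I-\Pi)\Sigma(I-\Pi)$, and these are at most $\lambda$. Lemma 5 supplies an admissible $P$ whose expected payoff is $\mathbb E\langle\phi(z),\psi(h)\rangle\le\tau$.

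By the minimax theorem, there is a random pair $(P,\Pi)$ with

$$\big\|\mathbb E[(I-\Pi)P]\,y\big\|\le\tau$$

for all sign functions $y$. By convexity, this holds whenever $|y|\le1$.

Use the kernel $\bar P=\mathbb EP$. As features, take the eigenvectors of $\mathbb E\Pi$ with eigenvalue above $\tau^2$. The trace of $\mathbb E\Pi$ is at most $1/\lambda$, so their number is

$$N\le\frac1{\lambda\tau^2}\le\frac K{n\xi^{4/3}}.$$

If $q$ is a unit vector orthogonal to the features and $|y|\le1$, then

$$\langle q,\bar Py\rangle\le\tau+\mathbb E\langle\Pi q,Py\rangle\le\tau+\sqrt{\langle q,(\mathbb E\Pi)q\rangle}\le2\tau.$$

For every subgame in $\mathcal C_n$, (1) gives $\|\mu_z-\mu_h\|_1\le\Delta(z,h)$. We have therefore constructed a $(\kappa\epsilon,2\tau,N)$-smoothing. With $M=\lceil K/(n\xi^2)\rceil$ we have $\sqrt{N/M}\le\xi^{1/3}$. Apply Lemma 1 and Markov's inequality, and double the errors to remove the weights. ∎

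### Smoothness and Accuracy at Every Range

*Proof of Theorem 4.* (a) Put $\tau=\epsilon/16$. Given $r$, we look for a vector $\tilde r\in[0,2]^S$ and a profile $\pi$ of zero regret at $\tilde r$ such that

$$\tilde r(s)=r(s)+\tau\Big(2+\frac{v^{\tilde r,\pi}(s)}{c(s)}\Big)\quad\text{for all }s.\tag{3}$$

The formulas for $v$ and $BV$ make sense for such vectors. Map each pair $(\tilde r,\pi)$ to the right side of (3), together with all sequence-form profiles that best respond to $\pi$ at every hand. The right side lies in $[r(s),r(s)+4\tau]$, because $|v^{\tilde r,\pi}(s)|\le2c(s)$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. Set $f(r)=v^{\tilde r,\pi}$.

Moving from $\tilde r$ to $r$ changes each of $v$ and $BV$ by at most $8\tau$ in $\ell_1$. So $f$ has quality $(16\tau,8\tau)$ at $r$.

Now take fixed points $(\tilde r,\pi)$ and $(\tilde r',\pi')$ for ranges $r$ and $r'$, with values $v$ and $v'$. Let player 1 use $(\tilde r',\pi_1')$ against player 2 using $(\tilde r,\pi_2)$. Since $v$ and $v'$ are best-response values, the two payoffs are at most $\sum_{s\in S_1}\tilde r'(s)v(s)$ and $\sum_{t\in S_2}\tilde r(t)v'(t)$. The payoffs sum to zero. Adding the same bound with the roles exchanged gives $\tilde r'\cdot v+\tilde r\cdot v'\ge0$.

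As $\tilde r\cdot v=\tilde r'\cdot v'=0$, it follows that $(\tilde r-\tilde r')\cdot(v-v')\le0$. Substituting (3),

$$\tau\|v-v'\|_*^2\le-(r-r')\cdot(v-v')\le\|r-r'\|_c\,\|v-v'\|_*,$$

which is the Lipschitz bound.

For its optimality, use matching pennies, as in (*6*). Player 1 holds heads or tails, each of chance weight $1/2$. Player 2 has one hand of range weight 1, and wins or loses 1 by guessing. Give player 1 the ranges $(1,1-4\epsilon)$ and $(1-4\epsilon,1)$, which are $4\epsilon$ apart in $\|\cdot\|_c$.

Regret at most $\epsilon$ forces player 2 to name the likelier side with probability at least $3/4$. The value of heads is then at most $-1/4$ at the first range and at least $1/4$ at the second. With value error at most $1/8$, the two outputs differ by at least $1/4$ in this coordinate, and hence in $\|\cdot\|_*$.

(b) By the Gilbert–Varshamov bound, there is a code $E\subset\{1/2,1\}^n$ of size $2^{\Omega(n)}$ and relative distance at least $1/4$. For $b:E\to\{\pm1\}$, take $G_\sigma$ with announcements restricted to $E$ and $\sigma_i(h)=b(h)$ for all $i$. The proof of Lemma 3 still applies at every $z\in E$.

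Suppose $f$ has quality $(\delta,\delta)$ at such a $z$. Then $\Pr(h\ne z)\le4\,\mathbb E\Delta(z,h)\le4\kappa\delta$, and so

$$\Big|\frac1n\sum_ig_i(z)-b(z)\Big|\le5\kappa\delta+8\kappa\delta.$$

For $\kappa=64$ and $\delta=10^{-3}$, this is less than 1. Thus $f$ determines $b$, and the family has at least $2^{|E|}$ members. ∎
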